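# A Simpler Proof of Tseng's Semidefinite Relaxation Bound for Quadratic Optimization with Ellipsoid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the minimization of a quadratic function, vanishing at the origin, subject to $\kappa\ge1$ ellipsoid constraints $\|F^kx+g^k\|\le1$ and homogeneous linear equations. Suppose that $\gamma=\max_k\|g^k\|<1$ and that the SDP relaxation attains its optimal value $v_{\rm SDP}\le0$. Tseng showed that any optimal solution of the relaxation can be rounded deterministically to a feasible point with objective value at most $(1-\gamma)^2/(\sqrt\kappa+\gamma)^2$ times $v_{\rm SDP}$. We give a short, self-contained proof by means of a different rounding, which takes the better of two explicit feasible points. It needs neither the Sturm–Zhang decomposition nor the repair of an infeasible point. Under the same assumptions, it gives the ratio $(1-\gamma)^2/(\kappa-1+(1-\gamma)^2)$, which equals Tseng's when $\gamma=0$ and is larger otherwise.

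**Key words.** Nonconvex quadratic optimization, ellipsoid constraints, semidefinite programming relaxation, deterministic rounding.

## 1 Introduction

We are concerned with the quadratic program

$$
\begin{array}{rll}
v_{\rm QP}:=&\min & f^0(x):=x^TA^0x+(b^0)^Tx\\
&\text{s.t.}& f^k(x)\le0,\quad k=1,\dots,m,
\end{array}\tag{1}
$$

in which $A^0\in\Re^{n\times n}$ is any symmetric matrix, $b^0\in\Re^n$, and

$$
f^k(x)=\|F^kx+g^k\|^2-h^k,\qquad h^k\in\{0,1\},\quad k=1,\dots,m.\tag{2}
$$

The matrices $F^k$ may have any rank, so the feasible set may be unbounded. A constraint with $h^k=0$ is a system of linear equations.

For $k=0,\dots,m$, let $B^k$ be the symmetric matrix of order $n+1$ with $f^k(x)=(x,1)^TB^k(x,1)$ for all $x$. Replacing $(x,1)(x,1)^T$ by a positive semidefinite matrix gives the semidefinite programming (SDP) relaxation

$$
\begin{array}{rll}
v_{\rm SDP}:=&\min&\langle B^0,X\rangle\\
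&\text{s.t.}&\langle B^k,X\rangle\le0,\quad k=1,\dots,m,\\
&&X_{n+1,n+1}=1,\quad X\succeq0,
\end{array}\tag{3}
$$

whose value is a lower bound on $v_{\rm QP}$. Bounds in the other direction involve

$$
\kappa:=\operatorname{Card}\{k:h^k=1\},\qquad \gamma:=\max_{k:h^k=1}\|g^k\|.
$$

We take $\kappa\ge1$, so that $\gamma$ is defined.

Nemirovski, Roos, and Terlaky [6] obtained an approximation ratio of order $1/\ln m$ when $b^0=0$ and the ellipsoids are centered at the origin with bounded intersection. Ye [11] allowed different centers, assuming $A^0\preceq0$, $b^0=0$, and an interior origin. His ratio, which holds in expectation, is $(1-\gamma)^2$ divided by a logarithmic factor. Tseng [9, Theorem 1] removed the restrictions on $A^0$ and $b^0$. He proved that if the origin is feasible and $\gamma<1$, then from any optimal solution of (3) one can compute, efficiently and deterministically, a feasible solution $x$ of (1) with

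$$
f^0(x)\le\frac{(1-\gamma)^2}{(\sqrt\kappa+\gamma)^2}\,v_{\rm SDP}.\tag{4}
$$

Tseng's proof has three stages. First, a procedure of Sturm and Zhang [8] rotates pairs of rank-1 factors of the SDP solution, solving a quadratic equation each time, until every factor satisfies an inequality on the objective. Second, an averaging lemma selects a factor, which gives a point that may be infeasible. Third, this point is reflected if necessary and contracted toward the origin, and both the contraction and its effect on $f^0$ are estimated. Hsia, Wang, and Xu [4] kept this scheme and preceded it by a rank reduction. Under the same assumptions, with all $h^k=1$, they obtained

$$
f^0(x)\le\frac{(1-\gamma)^2}{(\sqrt{\tilde r}+\gamma)^2}\,v_{\rm SDP},\qquad
\tilde r:=\min\left\{\left\lceil\frac{\sqrt{8m+17}-3}{2}\right\rceil,\ n+1\right\}.\tag{5}
$$

These are the two proofs of a bound of the form (4) for general $A^0$ and $b^0$ that we know of.

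In Section 2 we construct, under exactly Tseng's assumptions and from any optimal solution of (3), a feasible solution $x$ with

$$
f^0(x)\le\frac{(1-\gamma)^2}{\kappa-1+(1-\gamma)^2}\,v_{\rm SDP}.\tag{6}
$$

This implies (4), because $v_{\rm SDP}\le f^0(0)=0$ and

$$
\kappa-1+(1-\gamma)^2=\kappa-2\gamma+\gamma^2\le(\sqrt\kappa+\gamma)^2.\tag{7}
$$

The point $x$ is in general different from Tseng's, and his first and third stages are no longer needed. We start from the last column of the SDP solution, which already gives a feasible point, and pick one direction of negative curvature from a Cholesky factorization. We move along that direction once from this point and once from the origin, never leaving the feasible set. One chain of inequalities then shows that the better endpoint satisfies (6). There is no induction, and no appeal to duality, the S-lemma, rank reduction, or exactness of the trust-region relaxation. Section 3, which is not needed for (6), derives (5) by a similar argument from a known rank bound.

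The ingredients have precedents. Summing the constraints, selecting by a least ratio, and choosing a sign to control the linear term all occur in [9], and the factor $1-\gamma$ occurs in [9, 11]. Our first move is adapted from the treatment of the hard case of the trust-region problem by Moré and Sorensen [5]. Its formulation through a shifted objective follows Fortin and Wolkowicz [1], Wang and Xia [10], and especially Ho-Nguyen and Kılınç-Karzan [3], who use such a move to prove that a convex relaxation is exact. What we add is that, with $\kappa$ ellipsoids, the move loses at most $\kappa-1$ times the magnitude of the curvature, and that a second move from the origin compensates for this loss. We have not seen (6) stated before.

We do not improve the order in $m$ of the randomized bounds in [6, 11] and in the journal version of [4]. There is also an approach through Dikin ellipsoids, due to Fu, Luo, and Ye [2], which does not use SDP. For bounded, strictly feasible constraints, Zhang and Xia [12] recently obtained by this approach the ratio $1/m^2$, with objective values measured from the analytic center.

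In what follows, vectors are columns, and $(x,t)$ is the vector $x$ with the scalar $t$ appended. The norm $\|\cdot\|$ is Euclidean. For symmetric matrices, $\langle A,B\rangle$ is the trace of $AB$, and $A\succeq0$ says that $A$ is positive semidefinite.

## 2 SDP Relaxation Bounds: Rounding with Two Feasible Points

The following assumptions are equivalent to those of [9, Theorem 1].

**Assumption 1** *The origin is feasible for* (1)*, and $\gamma<1$.*

**Assumption 2** *The minimum in* (3) *is attained.*

Let $X^*$ be any optimal solution of (3), with rank $r$ and last column $(z,1)$. The Schur complement of the last diagonal entry of $X^*$ is positive semidefinite of rank $r-1$. Factoring it, for example by Cholesky's method, gives $d_1,\dots,d_{r-1}\in\Re^n$ with

$$
X^*=(z,1)(z,1)^T+\sum_{j=1}^{r-1}(d_j,0)(d_j,0)^T.\tag{8}
$$

In these terms, the objective and the constraints of (3) read

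$$
f^0(z)+\sum_j d_j^TA^0d_j=v_{\rm SDP},\tag{9}
$$

$$
\|F^kz+g^k\|^2+\sum_j\|F^kd_j\|^2\le h^k,\qquad k=1,\dots,m.\tag{10}
$$

By (10), $z$ is feasible for (1), and $F^kd_j=0$ for all $j$ when $h^k=0$.

Let $J:=\{j:d_j^TA^0d_j<0\}$. If $J$ is empty, we set $x:=z$. Otherwise, let

$$
q(u):=\sum_{k=1}^m\|F^ku+g^k\|^2,\qquad Q:=\sum_{k=1}^m(F^k)^TF^k.
$$

Each $j\in J$ has $d_j^TQd_j>0$. Indeed, if $F^kd_j=0$ for all $k$, then doubling $d_j$ in (8) would preserve (10) and lower the objective value, contrary to the optimality of $X^*$.

Among the vectors $d_j/\sqrt{d_j^TQd_j}$, $j\in J$, let $d$ be one with the least value of $d^TA^0d$, and call this value $\lambda$. Thus

$$
d^TQd=1,\qquad d^TA^0d=\lambda<0,\qquad d_j^TA^0d_j\ge\lambda\,d_j^TQd_j\quad\text{for all } j,\tag{11}
$$

where for $j\notin J$ the last inequality holds by the signs of its two sides. Since $d^T(A^0-\lambda Q)d=0$, the function $t\mapsto(f^0-\lambda q)(z+td)$ is affine. Replacing $d$ by $-d$ if necessary, we make it nonincreasing. Define

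$$
\begin{array}{ll}
y:=z+\bar t\,d, &\text{where }\ \bar t:=\min\{t\ge0:\ q(z+td)\ge1\},\\[2pt]
w:=\pm(1-\gamma)\,d,\quad &\text{with the sign chosen so that }(b^0)^Tw\le0.
\end{array}
$$

Here $\bar t$ exists because $q(z+td)$ is a quadratic in $t$ with leading coefficient 1. Let $x$ be whichever of $y$ and $w$ has the smaller value of $f^0$.

**Theorem 1** *Let the constraints have the form* (2) *with $\kappa\ge1$, and let Assumptions 1 and 2 hold. For any optimal solution $X^*$ of* (3)*, the point $x$ just constructed is feasible for* (1) *and satisfies* (6)*, and hence* (4)*.*

**Proof.** If $J$ is empty, then $x=z$ is feasible and (9) gives $f^0(x)\le v_{\rm SDP}$. This implies (6), since $v_{\rm SDP}\le0$ and the ratio in (6) is at most 1. So let $J$ be nonempty.

We check that $y$ and $w$ satisfy the $k$th constraint. If $h^k=0$, then $F^kd=0$, so $f^k(y)=f^k(z)\le0$ and $f^k(w)=f^k(0)\le0$. Let $h^k=1$. Either $y=z$ or $q(y)=1$, and in both cases $\|F^ky+g^k\|\le1$. Also $\|F^kd\|^2\le d^TQd=1$, so $\|F^kw+g^k\|\le(1-\gamma)+\gamma=1$.

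Summing (10) over $k$ gives $\sum_jd_j^TQd_j\le\kappa-q(z)$. Since $\lambda<0$, we get from (9) and (11) that

$$
\begin{aligned}
v_{\rm SDP}&\ \ge\ f^0(z)-\lambda q(z)+\lambda\kappa\\
&\ \ge\ f^0(y)-\lambda q(y)+\lambda\kappa\\
&\ \ge\ f^0(y)+(\kappa-1)\lambda\\
&\ \ge\ f^0(y)+\frac{\kappa-1}{(1-\gamma)^2}\,f^0(w)
\ \ge\ \left(1+\frac{\kappa-1}{(1-\gamma)^2}\right)f^0(x).
\end{aligned}
$$

The second inequality holds by the choice of the sign of $d$, the third because $q(y)\ge1$, and the fourth because $f^0(w)\le w^TA^0w=(1-\gamma)^2\lambda$. This is (6), and (4) follows by (7). ∎

Given $X^*$ and the matrices $B^k$, the construction takes $O(mn^2+n^3)$ arithmetic operations and square roots. It involves one factorization and at most one scalar quadratic equation.

For $\kappa=1$ the ratio in (6) is 1 for every $\gamma<1$. The known exactness of (3) for the trust-region problem is therefore a special case, and the origin need not be moved to the center of the ellipsoid. In the excluded case $\kappa=0$, (10) gives $d_j^TQd_j=0$ for all $j$, so $J$ is empty and $z$ solves (1).

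## 3 SDP Relaxation Bounds: Low-Rank Case

When $X^*$ has small rank, the moves from the origin suffice. With $z$ and $d_j$ as in (8), let

$$
w_j:=\pm(1-\gamma)\,d_j,\qquad j=1,\dots,r-1,
$$

with signs chosen so that $(b^0)^Tw_j\le0$. Let $x$ minimize $f^0$ over $\{z,w_1,\dots,w_{r-1}\}$.

**Theorem 2** *Under the hypotheses of Theorem 1, with $r=\operatorname{Rank}X^*$, this point $x$ is feasible for* (1) *and satisfies*

$$
f^0(x)\le\frac{(1-\gamma)^2}{r-1+(1-\gamma)^2}\,v_{\rm SDP}.\tag{12}
$$

**Proof.** We know that $z$ is feasible. By (10), $\|F^kd_j\|\le h^k$ for all $j$ and $k$. Hence $f^k(w_j)=f^k(0)\le0$ if $h^k=0$, and $\|F^kw_j+g^k\|\le(1-\gamma)+\gamma=1$ if $h^k=1$. So each $w_j$ is feasible. Since $f^0(w_j)\le(1-\gamma)^2d_j^TA^0d_j$, (9) gives

$$
v_{\rm SDP}\ \ge\ f^0(z)+\sum_{j=1}^{r-1}\frac{f^0(w_j)}{(1-\gamma)^2}\ \ge\ \left(1+\frac{r-1}{(1-\gamma)^2}\right)f^0(x).\qquad∎
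$$

Pataki's rank reduction [7], in the form stated in [4, Theorem 2.1 of the preprint], shows that if (3) has an optimal solution, then it has one of rank at most $\tilde r$. Applying Theorem 2 to such a solution, and using (7) with $\tilde r$ in place of $\kappa$, yields (5). The resulting ratio is strictly larger than that in (5) when $\gamma>0$.

The factor $(1-\gamma)^2$ has the right order as $\gamma\to1$. To see this, we translate the example at the end of Section 3 of [9]. Fix $\gamma\in[0,1)$, put $\delta:=1-\gamma$, and take

$$
m=n=2,\qquad f^0(x)=(x_1+\delta)(x_2+\delta)-\delta^2,\qquad f^k(x)=(x_k-\gamma)^2-1,\quad k=1,2.
$$

Assumption 1 holds, and so does Assumption 2, because the feasible set of (3) is nonempty and compact. The feasible set of (1) is $[-\delta,1+\gamma]^2$, so $v_{\rm QP}=-\delta^2$. The matrix of the form (8) with $r=2$ and

$$
z=\left(\gamma-\tfrac12,\ \gamma-\tfrac12\right),\qquad d_1=\tfrac{\sqrt3}{2}\,(1,-1)
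$$

satisfies (10) and has objective value $-\tfrac12-\delta^2$. Hence no feasible point achieves a ratio above $\delta^2/(\tfrac12+\delta^2)$, while (6) guarantees $\delta^2/(1+\delta^2)$. For $\kappa=2$ and every $\gamma\in[0,1)$, the ratio in (6) is thus within a factor of 2 of the best possible.
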